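# Second Order Is the Last Free Order: Communication Complexity of Escaping Degenerate Saddle Points under Hessian Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Murata and Suzuki showed that a local method can find second-order optimal points in $\widetilde O(1+\zeta\Delta/\varepsilon^2)$ communication rounds, where $\zeta$ is the Hessian heterogeneity and $\Delta$ is the initial gap. This is also the known rate for first-order optimality. We determine how far the order of optimality can be raised at this price. Fix $q\ge3$, let the $q$-th derivatives be $L_q$-Lipschitz, and put $\gamma=(L_q\varepsilon^{q-1})^{1/q}$. If $\zeta\le\gamma/3$, optimality of order $q$ is still free. If $\zeta\ge C\gamma$, then in high dimension $d$ and with at least a constant number of workers, the communication complexity is $\widetilde\Theta(d^{q-1}\gamma\Delta/\varepsilon^2)$. For $q=3$ this is $\widetilde\Theta(d^2\varepsilon^{-4/3})$. The lower bound holds for all randomized algorithms, with arbitrary message encodings and unlimited local computation. It is attained by transmitting every derivative tensor in full.

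## 1 Introduction

Local methods save communication by exploiting similarity between the workers' objectives. With a large local computation budget, BVR-L-SGD [13] reaches first-order optimality in $O(1+\zeta\Delta/\varepsilon^2)$ rounds. BVR-L-PSGD [14] reaches second-order optimality at the same rate, up to logarithmic factors. The dimension enters only through a logarithm.

A second-order optimal point may still be a degenerate saddle point, at which descent is visible only in a higher derivative. Such points arise from symmetry and overparameterization [1]. Since a worker with enough computation can escape every saddle point of its own objective, one might expect the guarantee of [14] to extend to every order.

**Open question.** *Can a local method find optimal points of order $q\ge3$ with the communication complexity of BVR-L-PSGD? If it cannot, how many rounds are needed, and at what level of heterogeneity does local computation stop helping?*

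### Main Contributions

We answer these questions for every $q\ge3$; see Table 1. The guarantee of [14] extends to order $q$ when $\zeta\le\gamma/3$. Raising $\zeta$ from $\gamma/3$ to $C\gamma$ makes the number of rounds jump from $O(\gamma\Delta/\varepsilon^2)$ to $\widetilde\Theta(d^{q-1}\gamma\Delta/\varepsilon^2)$. Above this threshold, local computation saves at most a logarithmic factor in the worst case.

The lower bound has to overcome two difficulties. First, each worker knows its whole objective, which is within $O(\gamma)$ of the global one in Hessian norm. We must therefore hide a descent direction from workers that all carry a strong trace of it. Second, the cost of one saddle point must be paid $\Omega(\gamma\Delta/\varepsilon^2)$ times, although all the saddle points share the same coordinates and can all be inspected in advance.

| Result | Order | Heterogeneity | Communication rounds |
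|---|---|---|---|
| BVR-L-SGD [13] | 1 | any | $O(1+\zeta\Delta/\varepsilon^2)$ |
| BVR-L-PSGD [14] | 2 | any | $\widetilde O(1+\zeta\Delta/\varepsilon^2)$ |
| Proposition 4.1(a) | $q\ge3$ | $\zeta\le\gamma/3$ | $O(1+\zeta\Delta/\varepsilon^2)$ |
| Proposition 4.1(b) | $q\ge3$ | any | $O(d^{q-1}(1+\gamma\Delta/\varepsilon^2))$ |
| **Theorem 4.5, all algorithms** | $q\ge3$ | $\zeta\ge C\gamma$ | $\widetilde\Omega(d^{q-1}\gamma\Delta/\varepsilon^2)$ |

*Table 1: Round complexities with unlimited local computation. In our results, a round aggregates $d$ numbers of logarithmic bit length.*

### Related Work

**Local methods.** Round lower bounds under Hessian similarity were proved in [2, 16] for span-restricted or zero-respecting methods. They have no polynomial dependence on $d$. Our upper bound for small $\zeta$ uses the corrected proximal step of DANE [17].

**Higher-order guarantee.** Anandkumar and Ge [1] gave an efficient algorithm for third-order optimality and proved NP-hardness at fourth order. Regularized Taylor methods need $O(\varepsilon^{-(q+1)/q})$ evaluations of the first $q$ derivatives [5, 8], which is optimal [7]. Proposition 4.1(b) is a distributed implementation of these methods. Recent lower bounds [21, 22, 23] treat gradient oracles and first- or second-order optimality. Oracle bounds do not constrain workers that know their objectives completely.

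**Communication lower bounds.** The closest work is that of Dudeja and Hsu [9], building on [6]. They show that asymmetric tensor PCA of order $q$ needs about $n^q$ bits when each of many machines has constant signal energy. There, a machine's noise exceeds the signal by a factor $\sqrt n$ in injective norm. We need this factor to be constant, so our players have signal energy $\Theta(n)$.

Several of our tools adapt known ideas. Lemma A.1 is a Gaussian analogue of density-restoring partitions [11] and is related to the clean protocols of [10]. Truncated likelihood ratios were used for matrix queries in [18]. The sequential construction draws on pointer chasing [15], local search [3], information direct sums [4], cut-and-paste inequalities [6] and presampling [19].

## 2 Problem Definition and Assumptions

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and for the injective norm of a tensor, $\|X\|=\max_{\|y_i\|=1}X(y_1,\dots,y_q)$. The Frobenius norm is $\|\cdot\|_F$. The slice $X[x]_i$ is obtained by inserting $x$ into mode $i$. The standard Gaussian law on $(\mathbb R^n)^{\otimes q}$ is $\mathcal N$. The order $q\ge3$ is fixed, and $c,C$ denote positive constants depending only on $q$.

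**Definition 2.1 (Optimality of order $q$).** A point $x$ is *$\varepsilon$-optimal of order $q$* if
$$f(x+h)\ge f(x)-\varepsilon\|h\|-L_q\|h\|^{q+1}\qquad\text{for all }h\in\mathbb R^d .$$

This is a quantitative form of the $q$-th order local minima of [1]. For $q=2$ and $L_2=\rho$, Taylor's theorem shows that it agrees with the second-order optimality of [14], up to a constant factor in $\varepsilon$. We set
$$\gamma:=(L_q\varepsilon^{q-1})^{1/q},\qquad \mathcal T:=\gamma\Delta/\varepsilon^2=\Delta L_q^{1/q}\varepsilon^{-(q+1)/q}.$$

### 2.1 Problem Settings

**Objective function.** There are $P$ workers, and $f=\frac1P\sum_{p=1}^Pf_p$. Each worker knows its own $f_p$ completely and may compute without limit. One sample per worker suffices for the lower bound.

**Communication settings.** As in [14], a round aggregates or broadcasts $d$-dimensional vectors. We make the precision explicit. Each worker forms a vector of $d$ words of $b$ bits, as an arbitrary function of its objective, the earlier rounds, and shared or private randomness. Everyone receives the sum modulo $2^b$. This includes fixed-point averaging and broadcast. Worker 1 produces the output.

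**Evaluation criteria.** We count the worst-case number of rounds needed to output an $\varepsilon$-optimal point of order $q$ with probability at least $1/2$.

### 2.2 Theoretical Assumptions

Assumptions 1–5 are those of [14], stated for the local objectives.

1. **Hessian heterogeneity.** $\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$ for all $p,p',x$.
2. **Gradient Lipschitzness.** Each $\nabla f_p$ is $L$-Lipschitz.
3. **Global optimum.** $f$ attains its minimum, and $f(0)-\min f\le\Delta$.
4. **Hessian Lipschitzness.** Each $\nabla^2f_p$ is $\rho$-Lipschitz.
5. **Bounded gradient.** $\|\nabla f_p(x)\|\le G$ for all $p,x$.
6. **Higher-order Lipschitzness.** Each $\nabla^qf_p$ is $L_q$-Lipschitz.

## 3 Main Ideas and Hard Instance

The workers are grouped into players $0,1,\dots,m$. Players write bits on a common board, and the board determines who speaks next. The parameters $\lambda,\beta,m,\Lambda,\delta$ below will all be constants depending on $q$.

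### 3.1 Hiding One Descent Direction

We use a codebook $\mathcal U\subset(\mathbb R^n)^q$ of size $\lceil e^{5\beta n}\rceil$ such that
$$\big|\|u_i\|-1\big|\le C\sqrt\beta,\qquad|\langle u_i,u_i'\rangle|\le C\sqrt\beta\qquad(u\ne u'\in\mathcal U,\ i\in[q]).\tag{1}$$
For a uniform $u\in\mathcal U$, player $p\in[m]$ receives
$$X_p=\theta(u)+Z_p,\qquad\theta(u)=s\,u_1\otimes\cdots\otimes u_q,\qquad s=\lambda\sqrt{n/m},\tag{2}$$
where the $Z_p\sim\mathcal N$ are independent. Each $X_p/s$ has bounded injective norm. Their average is within $O(1/\lambda)$ of $u_1\otimes\cdots\otimes u_q$.

The following heuristic explains the role of the order. If the players have learned $\beta n$ nats about $u$, they can guess each $u_i$ with correlation about $\sqrt\beta$. The spike then contributes $\beta^{q/2}$ in the guessed direction. For matrices this is of order $\beta$, and the power method amplifies it. For $q\ge3$ it is $o(\beta)$. The proof shows that no protocol finds another source of amplification.

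### 3.2 Chaining the Saddle Points

Let $J=\Lambda T\le n$. A step $j\in[J]$ is *hard* if $\Lambda$ divides $j$. Put $\mathcal U_j=\mathcal U$ for hard steps and $\mathcal U_j=\{*\}$ otherwise.

Let $\mathcal K$ be a set of $N=n^{2q+10}$ unit vectors in dimension $O(\log n)$, with pairwise distances greater than $1$. We call them *keys*. Fix $\kappa_0\in\mathcal K$. Draw all $u^j\in\mathcal U_j$ and $\kappa_j\in\mathcal K$ independently and uniformly. Given these, the following inputs are independent.

- Player $0$ receives tables $\sigma_j:\mathcal K\times\mathcal U_j\to\mathcal K$. They are uniform subject to the *plant* $\sigma_j(\kappa_{j-1},u^j)=\kappa_j$.
- Player $p\in[m]$ receives sets $S_{p,j}\subset\mathcal K$. Each key is included independently with probability $N^{-1/2}$, subject to the plant $\kappa_j\in S_{p,j}$.
- For each hard $j$, player $p\in[m]$ receives a tensor $X_{p,j}$ distributed as in (2) with $u=u^j$.

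The *key game* is to write $\kappa_J$ on the board. An input is *regular* if, for all relevant $p$ and $j$,
$$\|X_{p,j}\|\le(q+4)\sqrt n,\qquad\Big\|\sum_p\big(X_{p,j}-\theta(u^j)\big)\Big\|\le(q+2)\sqrt{mn},$$
and no key other than $\kappa_j$ lies in three of the sets $S_{1,j},\dots,S_{m,j}$.

### 3.3 Concrete Construction

The variable $x$ consists of a clock $t\in\mathbb R$, a workspace $y\in(\mathbb R^n)^q$, and registers $z_1,\dots,z_J$ in the key space. We set $z_0:=\kappa_0$.

Fix the following profiles. All their derivatives of orders $1,\dots,q+1$ can be bounded independently of the dimension.

- $\psi$ is smooth and radial. It equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$, with negative radial derivative in between.
- $\chi$ is smooth, radial and radially nondecreasing. It vanishes for $\|z\|\le1$ and has radial derivative $1$ for $\|z\|\ge2$.
- $\varphi$ is radial, with Lipschitz $q$-th derivative. It equals $\mu\|y\|^{q+1}/(q+1)$ on the unit ball, where $\mu=q^{-(q-1)/2}$. Outside the ball its radial derivative is at least $\mu$.
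- $w$ is smooth, even and supported on $[-1,1]$. It satisfies $w(a)+w(a-1)=1$ on $[0,1]$ and $w'<0$ on $(0,1)$. Put $\bar w(a)=\int_{-\infty}^aw$.
- $\Gamma(0)=0$, $\Gamma'(t)=-1$ for $t\le0$, and $\Gamma'(t)=1-2w(t)$ for $t\ge0$.

For $u\in\mathcal U$, let $\Psi_u(y)=\sum\psi\big(y-(\pm u_1,\dots,\pm u_q)\big)$, summed over the sign patterns with positive product. Let $\Psi_*\equiv1$. Define
$$\begin{aligned}
F_{\rm pub}&=\Gamma(t)+\Lambda^{q+1}\varphi(y/\Lambda)+\delta\sum_j\chi(z_j),\\
F_0&=-\delta\sum_j\psi(t-j+\tfrac12)\sum_{\kappa\in\mathcal K,\ u\in\mathcal U_j}\psi(z_{j-1}-\kappa)\,\Psi_u(y)\,e^{-\|z_j-\sigma_j(\kappa,u)\|^2},\\
F_p&=-2\sum_j\bar w(t-j)\sum_{\kappa\in S_{p,j}}\psi(z_j-\kappa)-\sum_{j\text{ hard}}\psi\Big(\frac{t-j}\Lambda\Big)\psi\Big(\frac y\Lambda\Big)\frac{X_{p,j}(y)}s\qquad(p\in[m]).
\end{aligned}$$
The global objective is $F=F_{\rm pub}+F_0+\frac1m\sum_{p=1}^mF_p$.

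The clock advances only past correct keys. At a hard step, the next key is revealed only after the workspace has escaped a degenerate saddle point along $u^j$.

## 4 Complexity Analysis

The propositions are proved in the appendix.

### 4.1 Upper Bounds

**Proposition 4.1.** Suppose Assumptions 1–6 hold. With a word length $b$ logarithmic in $d$, $P$ and the ratios of the problem parameters, an $\varepsilon$-optimal point of order $q$ can be found deterministically

(a) in $O(1+\zeta\Delta/\varepsilon^2)$ rounds if $\zeta\le\gamma/3$;

(b) in $O(d^{q-1}(1+\mathcal T))$ rounds for every $\zeta$.

### 4.2 Escaping One Degenerate Saddle Point

Consider a protocol for (2) with private randomness, in which player $0$ has no tensor. Given the tensors, a transcript prefix $v$ has probability $a_{0,v}\prod_{p=1}^ma_{p,v}(X_p)$, where each factor concerns one player's bits. We say that the input is *$K$-exposed* if
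$$a_{p,v}(X_p)>e^K\int a_{p,v}\,d\mathcal N$$
for some $p\in[m]$ and some prefix $v$ of the transcript $\pi$.

**Proposition 4.2.** Let $\lambda\ge1$, $0<\beta\le\beta_0(q,\lambda)$ and $m\ge m_0(q,\lambda,\beta)$. There is $c_*=c_*(q,\lambda,\beta,m)>0$ such that, for all large $n$, some codebook satisfying (1) has the following property. For every protocol with at most $n^{q+1}$ bits and every list $\mathcal L(\pi)\subset\mathcal U$ of size at most $e^{\beta n}$,
$$\mathbb P\big(u\in\mathcal L(\pi)\text{ and the input is not }c_*n^q\text{-exposed}\big)\le e^{-c_*n}.$$

### 4.3 Escaping Many Degenerate Saddle Points

**Proposition 4.3.** Take the parameters and codebook of Proposition 4.2, with $n$ large. A protocol with at most $c_*Tn^q/20$ bits wins the key game with probability at most $1/4$.

**Proposition 4.4.** There are $\delta,\ell>0$ depending only on $q$ with the following property. Suppose that $1/\lambda,\beta,1/m,1/\Lambda\le\delta^2$, that $\Lambda\ge(q+4)\sqrt m/\lambda$, and that the input is regular.

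(a) The $q$-th derivatives of $F_{\rm pub},F_0,\dots,F_m$ are $(\ell/5)$-Lipschitz. Their second and third derivatives are bounded by $C\Lambda^q$, and their gradients by $C\Lambda^q\sqrt J$.

(b) $F$ attains its minimum, and $F(0)-\min F\le CJ$.

(c) If $F(x+h)\ge F(x)-\delta^2\|h\|-\ell\|h\|^{q+1}$ for all $h$, then $\|z_J-\kappa_J\|<1/2$.

### 4.4 Finding Optimal Points of Order $q$

**Theorem 4.5 (Main Theorem).** For every $q\ge3$ there are $c,C>0$ such that the following holds. Suppose
$$\zeta\wedge L\ge C\gamma,\quad\rho\ge C\gamma^2/\varepsilon,\quad G\ge C\sqrt{\gamma\Delta},\quad P\wedge\mathcal T\ge C,\quad d\ge C\mathcal T\log\mathcal T .$$
Every randomized algorithm that finds an $\varepsilon$-optimal point of order $q$ with probability at least $1/2$, on all problems satisfying Assumptions 1–6, needs at least
$$\frac cb\,d^{q-1}\,\Delta L_q^{1/q}\varepsilon^{-(q+1)/q}$$
communication rounds.

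*Proof.* Choose $\delta$, then $\lambda=\delta^{-2}$, and then $\beta$, $m\ge\lambda^2$ and $\Lambda$ in this order, so that Propositions 4.2–4.4 apply. Put $n=\lfloor d/(q+1)\rfloor$ and $T=\lfloor c_1\mathcal T\rfloor$, with $c_1$ small. By the assumption on $d$, we have $J\le n$ and the variables fit in $\mathbb R^d$. The objective ignores unused coordinates.

Give player $0$ a group of $\lceil P/2\rceil$ workers. Split the other workers into $m$ groups of size at least $P/(4m)$, one for each remaining player. A worker of player $p$ holds $F_{\rm pub}+\alpha_pF_p$. The weights $\alpha_p\le4$ are chosen so that the average over workers is $F$.

Replace each local function $\tilde F$ by $(L_q/\ell)r^{q+1}\tilde F(\cdot/r)$, where $(L_q/\ell)r^q\delta^2=\varepsilon$. Thus $r=\Theta(\varepsilon/\gamma)$. For regular inputs, Proposition 4.4 gives Assumption 6. It also bounds the local gradients, Hessians and third derivatives by $C\varepsilon\sqrt T$, $C\gamma$ and $C\gamma^2/\varepsilon$, and the initial gap by $CT\varepsilon^2/\gamma\le\Delta$. Hence Assumptions 1–5 hold. Definition 2.1 becomes the condition in Proposition 4.4(c).

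The input is regular with probability $1-o(1)$ as $n\to\infty$. For the tensors this follows from (F1) in the appendix. A forbidden triple of sets has probability at most $Jm^3N^{-1/2}$.

The players simulate one round by posting their groups' partial sums, which costs $(m+1)db$ bits. At the end, the owner of worker 1 posts the key nearest to $z_J$. An algorithm with $R$ rounds therefore wins the key game with probability $1/2-o(1)$, using $(m+1)dbR+O(\log n)$ bits. Proposition 4.3 gives $Rb\ge c\,d^{q-1}\mathcal T$. ∎

*Remark (Communication complexity).* For fixed positive $\zeta,L,\rho,G,L_q,\Delta$, the conditions on these parameters hold for all small $\varepsilon$. Theorem 4.5 and Proposition 4.1(b) then match up to the word length. The hard instances themselves have heterogeneity $O(\gamma)$, so the rate of [14] for second-order optimality on them is $\widetilde O(\mathcal T)$.

*Remark (Other communication patterns).* The same reduction shows that any blackboard protocol among the workers needs $\Omega(d^q\mathcal T)$ bits in total.

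## 5 Conclusion

Second order is the last order of optimality that local methods obtain at the first-order rate for every level of heterogeneity. For $q\ge3$, they keep this rate when $\zeta\le\gamma/3$. When $\zeta\ge C\gamma$, no algorithm beats full transmission of the derivative tensors by more than a logarithmic factor.

The lower bound needs a large constant number of workers and $d\gtrsim\mathcal T\log\mathcal T$. The upper bounds do not control local running time. Two workers, smaller dimensions, and the window $\gamma/3<\zeta<C\gamma$ remain open.

## Appendix A: Proofs

### A.1 Standard Results

**(F1) Gaussian concentration [20].** If $\phi$ is $1$-Lipschitz and $Z$ is standard Gaussian, then $\mathbb Ee^{a(\phi(Z)-\mathbb E\phi(Z))}\le e^{a^2/2}$. The Sudakov–Fernique inequality gives $\mathbb E\|Z\|\le\sqrt r+\sqrt{r'}$ for an $r\times r'$ Gaussian matrix, and $\mathbb E\|Z\|\le q\sqrt n$ for $Z\sim\mathcal N$.

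**(F2) Gaussian chaos [12, Theorem 1].** For a partition $\mathcal P$ of $[q]$, let $\|A\|_{\mathcal P}=\sup\langle A,\bigotimes_{I\in\mathcal P}x_I\rangle$ over tensors $x_I$ of unit Frobenius norm. For independent standard Gaussian vectors $g_i$ and $a\ge2$, with probability at least $1-e^{-a}$,
$$|A(g_1,\dots,g_q)|\le C\sum_{\mathcal P}a^{|\mathcal P|/2}\|A\|_{\mathcal P}.$$
Expanding each $x_I$ into fibers gives $\|A\|_{\mathcal P}\le n^{(q-|\mathcal P|)/2}\|A\|$. Likewise, $\|A\|_F\le n^{(r-1)/2}\|A\|$ for a tensor of order $r\ge1$.

**(F3) Uniform sampling [20, Section 8.3].** With probability at least $0.9$, an i.i.d. sample of size $r$ approximates all probabilities in a class of VC dimension $D$ to within $C\sqrt{D/r}$.

**(F4) Information.** Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. If $\mathbb Q(E)\le e^{-K}$, then $\mathbb P(E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+1)/K$. We also use Pinsker's inequality.

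### A.2 Proof of Proposition 4.1

**(a)** We may assume $\zeta>0$, increasing it to $\min\{\gamma/3,\varepsilon^2/\Delta\}$ if it is smaller. Start at $x=0$. Aggregate a vector $g$ with $\|g-\nabla f(x)\|\le\varepsilon/20$. Worker 1 computes a global minimizer $x^+$ of
$$f_1(y)+\langle g-\nabla f_1(x),y\rangle+\zeta\|y-x\|^2=:f(y)+e(y).$$
Here $\zeta I\preceq\nabla^2e\preceq3\zeta I$ and $\|\nabla e(x)\|\le\varepsilon/20$. Put $D=\|x^+-x\|$.

If $D\le\varepsilon/(8\zeta)$, then $\|\nabla e(x^+)\|\le\varepsilon/2$. Minimality gives
$$f(x^++h)-f(x^+)\ge-\tfrac\varepsilon2\|h\|-\tfrac\gamma2\|h\|^2\ge-\varepsilon\|h\|-L_q\|h\|^{q+1}.$$
The last step treats $\|h\|\le\varepsilon/\gamma$ and $\|h\|>\varepsilon/\gamma$ separately. Worker 1 outputs $x^+$.

Otherwise,
$$f(x)-f(x^+)\ge\zeta D^2/2-\varepsilon D/20\ge\zeta D^2/10\ge\varepsilon^2/(640\zeta).$$
Broadcast $x^+$ with error at most $\varepsilon^2/(1280\zeta G)$, which preserves half of this decrease, and repeat. There are $O(1+\zeta\Delta/\varepsilon^2)$ iterations. Since $D\le\sqrt{10\Delta/\zeta}$, logarithmic word length suffices.

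**(b)** Rescale so that $\varepsilon=L_q=1$ and $\Delta=\mathcal T$. By interpolation, all local derivatives of orders $1,\dots,q$ are bounded by $C(G+1)$. In $O(d^{q-1})$ rounds, the workers aggregate them at the current point $x$. They obtain a polynomial $\widetilde T$ with $\widetilde T(0)=0$, whose gradient is within $\eta(1+\|h\|^q)$ of the gradient of the Taylor polynomial. Here $\eta$ is a small constant.

Every worker computes the same global minimizer $h_*$ of
$$\widetilde T(h)+\frac{2\|h\|^{q+1}}{(q+1)!}=:f(x+h)-f(x)+e(h).$$
Taylor's theorem and $3/q!\le1/2$ give
$$e(h)\ge\frac{\|h\|^{q+1}}{(q+1)!}-\eta\big(\|h\|+\|h\|^{q+1}\big),\qquad\|\nabla e(h)\|\le(\tfrac12+\eta)\|h\|^q+\eta .$$
Choose a constant $c_0$, and then $\eta$, small enough. If $\|h_*\|>c_0$, moving to $x+h_*$ decreases $f$ by at least $e(h_*)\ge c$. Otherwise, for all $h$,
$$f(x+h_*+h)-f(x+h_*)\ge-\|h\|\big[(\tfrac12+\eta)(c_0+\|h\|)^q+\eta\big]\ge-\|h\|-\|h\|^{q+1},$$
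and we output $x+h_*$. There are $O(1+\mathcal T)$ iterations. ∎

### A.3 Two Lemmas on Gaussian Tensors

Let $\Omega=\{X:\|X\|\le(q+4)\sqrt n\}$, a compact convex set. For a tuple of subspaces $V=(V_1,\dots,V_q)$ of $\mathbb R^n$, put $\dim V=\sum_i\dim V_i$. Let $\Pi_V$ be the projector onto $V_1^\perp\otimes\cdots\otimes V_q^\perp$.

The first lemma splits any measure of bounded density into simple components. For an upper bound on the likelihood ratio, each component behaves as if a few slices had been revealed.

**Lemma A.1 (Decomposition).** Let $0<\tau<1$ and $K=\tau^5n^q/4$. Let $\nu$ be a measure on $\Omega$ with $d\nu/d\mathcal N\le e^K$. Then $\nu$ is the sum of a remainder of mass at most $e^{-K}$ and finitely many positive multiples of probability measures on $\Omega$. For each such component $\nu'$, with mean $M$, there is a tuple $V$ such that:

(a) $\dim V\le\tau^2n$;

(b) $\|M[x]_i\|_F\le C\tau n^{(q-1)/2}\|x\|$ whenever $x\perp V_i$;

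(c) for every tensor $\theta$,
$$\log\int e^{\langle\theta,X\rangle-\|\theta\|_F^2/2}\,d\nu'\le\langle\theta,M\rangle-\tfrac12\big(\|\theta\|_F^2-\|\Pi_V\theta\|_F^2\big)+\tfrac\tau2\|\theta\|_F^2 .$$

*Proof.* Let $\xi\le e^K$ be the density of the current remainder, and suppose its mass exceeds $e^{-K}$. Let $\mathcal N_{B,V}$ be the Gaussian law with mean $B$ and covariance $\Sigma_V=\Pi_V+\tau(I-\Pi_V)$. Put $Z(B,V)=\int\xi\,d\mathcal N_{B,V}$, and choose $(B,V)$ to maximize
$$\log Z(B,V)-\tfrac\tau2\|\Pi_VB\|_F^2-\tfrac{\tau^3}2n^{q-1}\dim V.\tag{3}$$
A maximizer exists, because Grassmannians are compact and $Z\to0$ uniformly in $V$ as $\|B\|_F\to\infty$. Set $\nu'=\xi\,\mathcal N_{B,V}/Z(B,V)$.

At $B=0$ and $V=0$, the value of (3) exceeds $-K$. Also $\log Z\le K$. So the penalty at the maximizer is at most $2K$, which proves (a).

Compare $B$ with $B+\Sigma_V\theta$ in (3). This gives
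$$\begin{aligned}\log\int e^{\langle\theta,X\rangle}d\nu'&=\langle\theta,B\rangle+\tfrac12\langle\theta,\Sigma_V\theta\rangle+\log\frac{Z(B+\Sigma_V\theta,V)}{Z(B,V)}\\&\le\langle\theta,B+\tau\Pi_VB\rangle+\tfrac12\|\Pi_V\theta\|_F^2+\tfrac\tau2\|\theta\|_F^2 .\end{aligned}$$
Equality holds at $\theta=0$. Hence $M=B+\tau\Pi_VB$, and (c) follows.

For (b), take a unit vector $x\perp V_i$, and obtain $V'$ by adding $x$ to $V_i$. The law $\mathcal N_{B,V}$ is a mixture of laws $\mathcal N_{B',V'}$ with $\Pi_{V'}B'=\Pi_{V'}B$. One of them has $Z(B',V')\ge Z(B,V)$. Maximality in (3) therefore gives
$$\|(\Pi_VB)[x]_i\|_F^2=\|\Pi_VB\|_F^2-\|\Pi_{V'}B\|_F^2\le\tau^2n^{q-1}.$$
Since $\Pi_VM=(1+\tau)\Pi_VB$, this controls $(\Pi_VM)[x]_i$.

To bound the rest of $M[x]_i$, contract it with the vectors of orthonormal bases of the other subspaces $V_{i'}$. There are at most $\tau^2n$ such vectors. By (F2) and $M\in\Omega$, each contraction has squared Frobenius norm at most $n^{q-3}\|M\|^2\le Cn^{q-2}$. This proves (b).

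Finally, the densities $d\mathcal N_{B,V}/d\mathcal N$ are bounded on $\Omega$ by a finite number $D$ independent of $(B,V)$. Subtract $\xi\,\mathcal N_{B,V}/D$ from the remainder. This removes mass at least $e^{-K}/D$, so the procedure terminates. ∎

Now let $V_1,\dots,V_m$ be tuples, with $V_p=(V_{p,1},\dots,V_{p,q})$ and $\sum_p\dim V_p\le\beta^2n$. Let $A_i$ be the average over $p$ of the projectors onto $V_{p,i}$. Call a tensor $M$ *typical* for these tuples if:

- **(T1)** $\|M\|\le q+2$, and $\|M\|_{\mathcal P}\le3n^{(q-3)/2}$ whenever $\mathcal P$ has two blocks, both of size at least two;
- **(T2)** $\|M[x]_i\|_F\le n^{(q-2)/2}\big(\sqrt{x^\top A_ix}+\beta\|x\|\big)$ for all $i$ and $x$.

With $\mathbf u=u_1\otimes\cdots\otimes u_q$, define
$$\Phi(u)=\lambda M(u)-\frac{\lambda^2}{2m}\sum_p\big(\|\mathbf u\|_F^2-\|\Pi_{V_p}\mathbf u\|_F^2\big)+\frac{\tau\lambda^2}2\|\mathbf u\|_F^2 .$$

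**Lemma A.2 (Tail bound).** Let $\omega=1/(4\lambda^2)$, $\beta\le c\lambda^{-8}$ and $\tau\le\beta^2$, and let $n$ be large. If $M$ is typical and the $u_i\sim N(0,I/n)$ are independent, then
$$\mathbb P(\Phi(u)\ge\beta)\le e^{-(1+\omega/2)\beta n}.$$

*Proof.* Call an event *negligible* if its probability is at most $Ce^{-3\beta n}$. Let $E_i=\sum_pV_{p,i}$, and write $u_i=h_i+g_i$ with $h_i\in E_i$ and $g_i\perp E_i$. These parts are independent. Put $H=\sum_ih_i^\top A_ih_i\le\|h\|^2$. The dimension bound gives
$$\mathbb Ee^{n\|h\|^2/4}\le e^{\beta^2n}.\tag{4}$$
Outside a negligible event, $\|h\|^2\le16\beta$, $\|u_i\|^2=1+O(\sqrt\beta)$ and $\|g_i\|\le2$. Expanding the products of norms then bounds the last two terms of $\Phi$ by $-\lambda^2H/2+C\lambda^2\beta^{3/2}$.

Condition on $h$ with $\|h\|^2\le16\beta$. Expand $M(h+g)$ according to the number of $h$-factors.

*Three or more $h$-factors.* These terms are at most $C\beta^{3/2}$ by (T1).

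*Two $h$-factors.* Since $q\ge3$, the term is linear in some $g_i$, with a coefficient vector of norm at most $C\beta$. It is at most $C\beta^{3/2}$ outside a negligible event.

*No $h$-factor.* Let $A$ be the restriction of $M$ to $\bigotimes_iE_i^\perp$, and apply (F2) with $a=3\beta n$. A partition $\mathcal P$ contributes $C\beta^{|\mathcal P|/2}n^{(|\mathcal P|-q)/2}\|A\|_{\mathcal P}$.

By (T2), slices of $A$ along unit vectors have norm at most $\beta n^{(q-2)/2}$. Thus $\|A\|_F\le\beta n^{(q-1)/2}$, and the one-block partition contributes $C\beta^{3/2}$. A two-block partition contributes $C\beta^2$ if it has a singleton, and $C\beta/\sqrt n$ otherwise. Partitions with at least three blocks contribute $C\beta^{3/2}$, by the injective norm bound. So this term is also at most $C\beta^{3/2}$ outside a negligible event.

*One $h$-factor.* The sum of these terms is $Y=\langle g_q,\Xi\rangle+\langle g_{q-1},\Xi'\rangle$, where
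$$\Xi=\sum_{i<q}M(g_1,\dots,h_i,\dots,g_{q-1},\cdot),\qquad\Xi'=M(g_1,\dots,g_{q-2},\cdot,h_q).$$
The summands of $\Xi$ are orthogonal in $L^2$, because the $i$-th omits $g_i$ and the others are linear in $g_i$. Each summand, and $\Xi'$, contains $q-2$ Gaussian factors. Hence (T2) gives
$$\mathbb E\|\Xi\|^2+\mathbb E\|\Xi'\|^2\le H+C\beta^2 .$$
On the convex set $\{\max_i\|g_i\|\le2\}$, both vectors are $C\sqrt\beta$-Lipschitz in $g$. Compose them with the projection onto this set and apply (F1). The projection acts only with exponentially small probability. Outside a negligible event, we obtain $\|\Xi\|\le(\mathbb E\|\Xi\|^2)^{1/2}+C\beta$, and therefore
$$\|\Xi\|^2\le\mathbb E\|\Xi\|^2+C\beta^{3/2},\qquad\|\Xi'\|^2\le\mathbb E\|\Xi'\|^2+C\beta^{3/2},$$
where the second bound is proved in the same way.

Let $\mathcal G$ be the event that these two bounds hold and $\|h\|^2\le16\beta$. Integrate over $g_q$, drop the condition on $\Xi$, and then integrate over $g_{q-1}$. This gives
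$$\mathbb E\big[e^{(1+\omega)\lambda nY}\mathbf 1_{\mathcal G}\mid h\big]\le\exp\big(\tfrac12(1+\omega)^2\lambda^2nH+C\lambda^2\beta^{3/2}n\big).$$
Since $\omega(1+\omega)\lambda^2/2\le1/4$, inequality (4) yields
$$\mathbb E\big[e^{(1+\omega)n(\lambda Y-\lambda^2H/2)}\mathbf 1_{\mathcal G}\big]\le e^{C\lambda^2\beta^{3/2}n}.$$
Outside a negligible event, $\mathcal G$ holds and $\Phi\le\lambda Y-\lambda^2H/2+C\lambda^2\beta^{3/2}$. By Markov's inequality,
$$\mathbb P(\Phi\ge\beta)\le Ce^{-3\beta n}+\exp\big(-(1+\omega)\beta n+C\lambda^2\beta^{3/2}n\big).$$
The assumption on $\beta$ completes the proof. ∎

### A.4 Proof of Proposition 4.2

Take $m\ge\lambda^2$, $\tau=c\beta^2/m$ with $c$ small, and $K=\tau^5n^q/4$. Pad the protocol to a fixed length $k\le n^{q+1}$.

**The codebook.** Draw the codewords independently from the Gaussian law of Lemma A.2. Concentration and a union bound give (1). Superlevel sets of polynomials of degree at most $2q$ in $qn$ variables have VC dimension polynomial in $n$. By (F3), we may fix the codebook so that all their frequencies are within $e^{-2\beta n}$ of their Gaussian probabilities. Thus, for every typical $M$ and its tuples,
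$$\frac{\#\{u\in\mathcal U:\Phi(u)\ge\beta\}}{\#\mathcal U}\le2e^{-(1+\omega/2)\beta n}.\tag{5}$$
For small $\beta$, we also have $\|\theta(u)\|_F\le2s$.

**Auxiliary labels.** Let $\mathbb P_0$ be the null law, under which $X_p\sim\mathcal N$ independently. Given a prefix $v$, the tensors remain independent under $\mathbb P_0$, with laws $\nu_{p,v}\propto a_{p,v}\mathcal N$. Apply Lemma A.1 to the restriction of $\nu_{p,v}$ to $\Omega\cap\{d\nu_{p,v}/d\mathcal N\le e^K\}$.

Whenever player $p\in[m]$ speaks, draw a fresh label for the analysis. Given $X_p$, choose each component with probability equal to its share of the density of $\nu_{p,v}$ at $X_p$. Assign the remaining probability to a label $\perp$. A player who has not spoken has the single component $\mathcal N$, with $M=0$ and $V=0$. This component also satisfies (a)–(c).

If the input is not $K$-exposed, a label $\perp$ can arise in only two ways. The first is $X_p\notin\Omega$, which has probability at most $e^{-2n}$. The second is the remainder, which has null probability at most $e^{-K}$ at each time. The likelihood ratio of the inputs has null second moment at most $e^{4\lambda^2n}$. By Cauchy–Schwarz, the probability of ever drawing $\perp$ without exposure is at most
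$$me^{-2n}+k\,e^{2\lambda^2n-K/2}.\tag{6}$$

Let $O_t$ consist of the first $t$ bits and the *current* labels. Call it *valid* if no current label is $\perp$. Given a valid $O_t$, the null tensors are independent, with the indicated laws $\nu_p'$, means $M_p$ and tuples $V_p$. The likelihood ratio of $O_t$ is
$$\mathcal R_t(u)=\prod_{p=1}^m\int e^{\langle\theta(u),X\rangle-\|\theta(u)\|_F^2/2}\,d\nu_p'(X).$$
By Lemma A.1(c), $\log\mathcal R_t(u)\le n\Phi(u)$, with $M=(mn)^{-1/2}\sum_pM_p$. Also $\sum_p\dim V_p\le m\tau^2n\le\beta^2n$.

**Typicality.** Let $\phi$ be a convex $1$-Lipschitz function of $X=(X_1,\dots,X_m)$. Jensen's inequality and (F1) give
$$\mathbb P_0\Big(\phi\big(\mathbb E_0[X\mid O_t]\big)>\mathbb E_0\phi(X)+\sqrt{2n}\Big)\le e^{-n}.$$
Applying this to the relevant norms of $m^{-1/2}\sum_pX_p$ gives (T1).

Next, apply it to the $mn\times n^{q-1}$ matrix formed by stacking the mode-$i$ flattenings of the $X_p$. For large $n$, it gives, simultaneously for all $x_1,\dots,x_m$,
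$$\Big\|\sum_pM_p[x_p]_i\Big\|_F\le(1+\tau)n^{(q-1)/2}\Big(\sum_p\|x_p\|^2\Big)^{1/2}.$$
Take $x_p$ to be the projection of $x$ onto $V_{p,i}$, and apply Lemma A.1(b) to $x-x_p$. Then
$$\|M[x]_i\|_F\le n^{(q-2)/2}\big((1+\tau)\sqrt{x^\top A_ix}+C\sqrt m\,\tau\|x\|\big),$$
which implies (T2). Hence $O_t$ is valid but atypical with null probability at most $Ce^{-n}$.

**The likelihood ratio cannot become large.** For a component supported on $\Omega$, the logarithm of its factor in $\mathcal R_t$ has absolute value at most $C\lambda n/\sqrt m$. For the initial component it is zero. Only one factor changes at each time. For $m$ large, consecutive valid values of $\log\mathcal R_t(u)$ therefore differ by at most $\omega\beta n/4$.

We have $\mathcal R_0=1$. If all labels are valid and $\mathcal R_k(u)>e^{\beta n}$, then at some time
$$\beta n<\log\mathcal R_t(u)\le(1+\omega/4)\beta n .$$
Change measure to $\mathbb P_0$, use (5), and sum over $t$. The probability of this event is at most
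$$k\,e^{(1+\omega/4)\beta n}\big(Ce^{-n}+2e^{-(1+\omega/2)\beta n}\big).\tag{7}$$
A second change of measure gives
$$\mathbb P\big(O_k\text{ valid},\ u\in\mathcal L(\pi),\ \mathcal R_k(u)\le e^{\beta n}\big)\le e^{2\beta n}/\#\mathcal U\le e^{-3\beta n}.$$
This bound, (6) and (7) are all exponentially small in $n$. Choose $c_*\le\tau^5/4$ small enough. An input that is not $c_*n^q$-exposed is not $K$-exposed, so the proposition follows. ∎

### A.5 Proof of Proposition 4.3

By averaging, the protocol may be taken deterministic. Pad it to $k=\lfloor c_*Tn^q/20\rfloor\le n^{q+1}$ bits. We find a hard step whose tensors are rarely exposed. We then show that winning forces its codeword into a short list.

**Step 1: Choosing the step.** Let $\mathcal H$ consist of all codewords and all keys $\kappa_j$. Given $\mathcal H$, the tensors are independent. Hence the informations $I_{p,j}=I(X_{p,j};\pi\mid\mathcal H)$ sum to at most $k$. Fix a hard step $j$ with $\sum_pI_{p,j}\le k/T$.

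Condition on all keys and on all codewords except $u^j$. Treat every input other than $X_{1,j},\dots,X_{m,j}$ as private randomness. This defines the functions $a_{p,v}$ and the event of $c_*n^q$-exposure.

For $p\in[m]$, consider the reference experiment in which $X_{p,j}$ has its true law, but the transcript is generated with an independent sample from $\mathcal N$ in its place. Given $\mathcal H$, the likelihood ratio of $(X_{p,j},v)$ is $a_{p,v}(X_{p,j})/\int a_{p,v}\,d\mathcal N$. By the maximal inequality for likelihood ratios, player $p$ causes exposure with reference probability at most $e^{-c_*n^q}$.

The mean relative entropy between the two experiments is at most $I_{p,j}+\max_u\|\theta(u)\|_F^2/2\le I_{p,j}+2n$. By (F4), for large $n$,
$$\mathbb P(\text{exposure})\le\frac{k/T+3mn}{c_*n^q}\le\frac1{10}.\tag{8}$$

**Step 2: Defining the list.** Let $\nu$ be the law of the tables $\sigma$ with only the plants of steps $1,\dots,j-1$. Let $\mathcal A_v$ be the set of tables consistent with player $0$'s bits along $v$. Call $v$ *thin* if $\nu(\mathcal A_v)<4^{-k}$.

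Suppose $v$ is not thin and player $0$ speaks at $v$. Draw $\sigma\sim\nu(\cdot\mid\mathcal A_v)$. Let $D_v(u)$ be the expected relative entropy, from the uniform law, of $\sigma_j(\kappa_{j-1},u)$ given the next bit and all tables other than $\sigma_j$. The chain rule and (F4) give
$$\sum_{u\in\mathcal U}D_v(u)\le(2k+1)\log2\le3k .$$
Put $\vartheta=n^{-q-3}$. Let $\mathcal L(\pi)$ contain every $u$ with $D_v(u)>\vartheta$ at some such prefix $v$ of $\pi$. Its size is at most $3k^2/\vartheta$, which is polynomial in $n$. It depends only on $\pi$ and on the keys and codewords of earlier steps.

Remove the plant in $\sigma_j$. The true law has density at most $N$ with respect to the resulting law. Under that law, and with the conditioning of Step 1, $u^j$ affects only the tensors $X_{p,j}$. Proposition 4.2 therefore gives
$$\mathbb P\big(u^j\in\mathcal L(\pi),\text{ no exposure}\big)\le Ne^{-c_*n}=o(1).\tag{9}$$

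**Step 3: Winning requires membership in the list.** For this step, condition instead on all codewords, all tensors, and $\kappa_1,\dots,\kappa_{j-1}$. Halt the protocol at the first thin prefix, or at the first $v$ with $D_v(u^j)>\vartheta$, before the next bit is sent. Let $\pi^*$ be the resulting transcript.

Let $\mathbb Q$ be the law with all plants of steps $j,\dots,J$ removed. Let $\mathbb Q_p$ be the law with only player $p$'s plants restored. Distances below refer to the pair $\big((\kappa_j,\dots,\kappa_J),\pi^*\big)$.

For fixed keys, the players' inputs are independent. So the likelihood ratio of $\pi^*$ under $\mathbb P$ versus $\mathbb Q$ is the product of the ratios $r_p$ under $\mathbb Q_p$ versus $\mathbb Q$. Since $(1-\prod_pr_p)_+\le\sum_p(1-r_p)_+$,
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\sum_{p=0}^m\mathrm{TV}(\mathbb Q_p,\mathbb Q).\tag{10}$$

*Players $p\ge1$.* Restore the plants one at a time. Before plant $i$ is restored, $\kappa_i$ is independent of the inputs. Given the other keys, the $N$ membership indicators of $S_{p,i}$ are independent, so their informations with $\pi^*$ sum to at most $k$.

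Conditioning one indicator to equal $1$ changes the law of $\pi^*$ by relative entropy at most $\sqrt N$ times its information. Average over $\kappa_i$ and apply Pinsker's inequality. Summing over the plants gives
$$\mathrm{TV}(\mathbb Q_p,\mathbb Q)\le J\sqrt k\,N^{-1/4}\le1/n .$$

*Player $0$.* Under $\mathbb Q_0$, we have $\sigma\sim\nu$, and the keys satisfy $\kappa_i=\sigma_i(\kappa_{i-1},u^i)$. The inputs have the same law as under $\mathbb Q$.

We claim that, for $i\ge j$, the law of $(\pi^*,\sigma_{>i},\kappa_j,\dots,\kappa_i)$ is within
$$\sqrt{k\vartheta}+(i-j)\sqrt{k/N}$$
of the law in which these keys are replaced by independent uniform keys.

For $i=j$, the conditional law of $\sigma$ given $\pi^*$ is determined at player $0$'s last move. Every move made before halting has $D_v(u^j)\le\vartheta$. Summing over the at most $k$ moves bounds the expected relative entropy of $\kappa_j$, given $\pi^*$ and the other tables, by $k\vartheta$. Pinsker's inequality gives the claim.

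For the induction, note that
$$\sum_{\kappa\in\mathcal K}I\big(\sigma_{i+1}(\kappa,u^{i+1});\pi^*\mid\sigma_{>i+1}\big)\le k .$$
If $\kappa_i$ is independent and uniform, then computing $\kappa_{i+1}$ and discarding $\sigma_{i+1}$ adds an error of at most $\sqrt{k/N}$. This proves the claim. In particular, $\mathrm{TV}(\mathbb Q_0,\mathbb Q)\le2/n$.

Under $\mathbb Q$, a thin prefix is reached with probability at most $2^{k+1}4^{-k}$. Also, $\kappa_J$ is independent of the transcript, so winning without halting has probability at most $1/N$. A win with $u^j\notin\mathcal L(\pi)$ implies one of these two events. By (10),
$$\mathbb P\big(\text{win},\ u^j\notin\mathcal L(\pi)\big)\le2^{1-k}+1/N+(m+2)/n=o(1).$$
Together with (8) and (9), this bounds the winning probability by $1/10+o(1)$. ∎

### A.6 Proof of Proposition 4.4

**(a)** Bumps around distinct keys have disjoint supports. By (1), so do the bumps in all the functions $\Psi_u$, $u\in\mathcal U$. Hence at most one term of $F_0$, and at most one tensor term of $F_p$, is active at any point.

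The sums involving $\chi$ and $\bar w$ are separable in the registers, and at most two factors $\bar w(t-j)$ vary at a given time. Their gradients are at most $C\sqrt J$. Their derivatives of orders $2,\dots,q+1$ are at most $C$.

Regularity gives $\|X_{p,j}/s\|\le\Lambda$. So the $r$-th derivatives of the tensor term and of $\Lambda^{q+1}\varphi(y/\Lambda)$ are at most $C\Lambda^{q+1-r}$. For $r=q+1$ this is a constant. This proves (a), with $\ell$ independent of $\delta\le1$.

**(b)** Let $\hat u_i^j=u_i^j/\|u_i^j\|$. Regularity and (1) give
$$\Big\|\frac1{ms}\sum_pX_{p,j}-\hat u_1^j\otimes\cdots\otimes\hat u_q^j\Big\|\le C(1/\lambda+\sqrt\beta)\le C\delta.\tag{11}$$
Thus the confining term $\Lambda^{q+1}\varphi(y/\Lambda)$ plus the averaged tensor term is at least $-C$. The averaged set terms are at least $-2J$. Also $\Gamma\ge-1$, $F_0\ge-\delta$ and $F(0)\le0$. The function $F$ is coercive, and (b) follows.

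**(c)** Let $x$ satisfy the stated inequality, so that $\|\nabla F(x)\|\le\delta^2$. In this part, $o(1)$ tends to zero as $\delta\to0$, uniformly in the other admissible parameters.

*The workspace is bounded.* The confining term has radial derivative at least $\mu(\|y\|\wedge\Lambda)^q$. By (11), all other terms have $y$-gradient at most $C(\|y\|\wedge\Lambda)^{q-1}+C\delta$. Hence $\|y\|\le C$, and $\psi(\cdot/\Lambda)=1$ near $y$. The first three clock derivatives of the averaged tensor term are then $O(1/\Lambda)$.

In the averaged set terms, $\kappa_j$ has weight $1$ and every other key has weight at most $2/m$. These other keys contribute $O(1/m)$ to the clock derivatives and to the gradient in each register.

*The ends of the clock.* For $t\le0$, we have $\partial_tF=-1+O(\delta)$, which is impossible. For $t\ge J$,
$$\partial_tF=1-2w(t-J)\psi(z_J-\kappa_J)+O(\delta).$$
This forces $\|z_J-\kappa_J\|<1/2$, as required. It remains to exclude $t\in[j-1,j]$ for $j\in[J]$.

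*The clock lies between a correct key and an incorrect key.* Put $a=t-j+1$, $\alpha=\psi(z_{j-1}-\kappa_{j-1})$ and $\alpha'=\psi(z_j-\kappa_j)$. Then
$$\partial_tF=1-2\alpha-2(1-w(a))(\alpha'-\alpha)+O(\delta).\tag{12}$$
For each register $i\in\{j-1,j\}\cap[J]$,
$$\nabla_{z_i}F=-2\bar w(t-i)\nabla\psi(z_i-\kappa_i)+O(\delta).\tag{13}$$
We have $\bar w(a)\ge1/2$, and $\nabla\psi$ vanishes only where $\psi\in\{0,1\}$. So (13) puts $\alpha$ within $o(1)$ of $\{0,1\}$. For $j=1$ we have $\alpha=1$ directly.

Equation (12) now gives $1-w(a)\ge1/3$, and hence $\bar w(a-1)\ge c$. By (13), $\alpha'$ is also within $o(1)$ of $\{0,1\}$. Returning to (12), we get $|\alpha'-\alpha|=1-o(1)$ and $a=1/2+o(1)$.

If $\alpha'>\alpha$, then $\partial_t^2F=2w'(1/2)+o(1)\le-c$. The third clock derivative is bounded. A clock step of small constant length therefore violates the assumed inequality. Thus $\alpha=1-o(1)$ and $\alpha'=o(1)$.

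*The workspace identifies the codeword.* We claim that $\Psi_{u^j}(y)=1$. This is automatic unless $j$ is hard. For hard $j$, put
$$W(y)=-\prod_i\langle\hat u_i^j,y_i\rangle+\frac\mu{q+1}\|y\|^{q+1}.$$
By (11), on bounded sets the dependence of $F$ on $y$ agrees with $W$ up to $O(\delta)$, in both value and gradient.

At a nonzero critical point of $W$, we have $y_i=a_i\hat u_i^j$ and $\prod_{i'}a_{i'}=\mu\|y\|^{q-1}a_i^2$ for every $i$. The choice of $\mu$ gives $a_i=\pm1$ with positive product. The function $W$ and its gradient norm depend only on the $q$ inner products and the norm of the orthogonal part of $y$. Compactness, uniformly in $n$, shows that $y$ is within $o(1)$ of $0$ or of one of these sign patterns.

Suppose $y=o(1)$. Take $h=r(\hat u_1^j,\dots,\hat u_q^j)$ in the workspace, where the constant $r$ is small enough that $W(h)\le-r^q/2-\ell\|h\|^{q+1}$. Then
$$F(x+h)-F(x)\le-r^q/2-\ell\|h\|^{q+1}+o(1),$$
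a contradiction. So $y$ is near a sign pattern, and (1) proves the claim.

*The next register has a large gradient.* We have shown that
$$F_0=-\delta\,\psi(z_{j-1}-\kappa_{j-1})\,e^{-\|z_j-\kappa_j\|^2}$$
as a function of $z_j$. Since $\alpha'<1$, we also have $\|z_j-\kappa_j\|>1/4$. Differentiate $F$ in $z_j$ along $e=(z_j-\kappa_j)/\|z_j-\kappa_j\|$.

The bump at $\kappa_j$, the term $F_0$ and the term $\delta\chi(z_j)$ all contribute nonnegatively. If $\|z_j\|\le2$, then $F_0$ contributes at least $c\delta$. If $\|z_j\|>2$, then $\delta\chi$ contributes at least $\delta/3$. The other keys contribute $O(1/m)=O(\delta^2)$.

Hence $\|\nabla F(x)\|\ge c\delta-C\delta^2>\delta^2$ for small $\delta$. This contradiction proves (c). ∎

## References

[1] A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. COLT, 2016.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

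[3] Y. Babichenko, S. Dobzinski and N. Nisan. The communication complexity of local search. STOC, 2019.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[5] E. Birgin, J. Gardenghi, J. Martínez, S. Santos and Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program., 2017.

[6] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[7] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[8] C. Cartis, N. Gould and Ph. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. SIAM J. Optim., 2020.

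[9] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[10] U. Girish, M. Sinha, A. Tal and K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.

[11] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[12] R. Latała. Estimates of moments and tails of Gaussian chaoses. Ann. Probab., 2006.

[13] T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.

[14] T. Murata and T. Suzuki. Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning. NeurIPS, 2022. arXiv:2202.06083.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[16] K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

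[17] O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[19] D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

[22] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

[23] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.
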